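# A Short Proof of the Conditioning Theorem for the $LDL^T$ Direction in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Raghunathan and Biegler on the conditioning of the $LDL^T$ interior point method for semidefinite programs with $m$ equality constraints. The theorem assumes a strictly complementary, primal and dual nondegenerate solution of rank $p$ whose positive pivots come first. It states that: (i) the lifted Newton system is nonsingular at the solution, (ii) the scaled Schur complement matrix $\mu M^\mu$ converges along the central path to a matrix of rank $r=\frac12p(p+1)$, and (iii) $\operatorname{cond}(M^\mu)\ge c/\mu$ if $m>r>0$. We treat the triangular factor as an unknown, which makes the central path equations polynomial. Claim (i) then allows the inverse function theorem to be applied at the solution itself, and (ii) and (iii) follow at once. The proof needs no spectral decomposition of the iterates, no second derivatives of the pivots, and no prior result on the existence or convergence of the central path. Under the same assumptions, the triangular factor converges along the path and the order in (iii) is exact.

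**Key words.** Semidefinite programming, $LDL^T$ factorization, interior point method, central path, Schur complement.

**AMS subject classifications.** 65K05, 90C22, 90C51

## 1. Introduction

This paper concerns the semidefinite program (SDP)

$$
\min_{X\in\mathbb S^n}\; C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{1}
$$

where $C,A_1,\dots,A_m\in\mathbb S^n$, $b\in\mathbb R^m$ and $\mathcal A(X)=(A_1\bullet X,\dots,A_m\bullet X)$.

Fletcher [8] expressed the constraint $X\succeq0$ through the pivots $d$ of the factorization $X=L\operatorname{Diag}(d)L^T$, with $L$ unit lower triangular. Benson and Vanderbei [4] applied a nonlinear interior point method to that formulation. Raghunathan and Biegler [11] showed that its barrier equations are

$$
C+\mathcal A^*(\lambda)=L^{-T}\operatorname{Diag}(z)L^{-1},\qquad \mathcal A(X)=b,\qquad d\circ z=\mu\mathbf 1, \tag{2}
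$$

and called the Newton step for (2) the $LDL^T$ direction. Their main result on this direction, [11, Theorem 6.3], describes the conditioning of the step computation as $\mu\to0$, under strict complementarity and the nondegeneracy conditions of Alizadeh, Haeberly and Overton [1].

The proof in [11] differentiates the pivots twice, lifts the Newton system to a larger space, and matches it with the system for the AHO direction. The three claims are then taken from Theorems 3.1, 4.1 and 4.2 of Alizadeh, Haeberly and Overton [2]. Those proofs work in eigenvector bases. They use block elimination for nonsingularity and a separate estimate for the condition number, and they take the convergence of the central path as given.

The limiting behavior of the path has its own literature. For strictly feasible problems with a strictly complementary solution, Luo, Sturm and Zhang [10] proved convergence at the rate $O(\mu)$, and Halická [9] proved analyticity at $\mu=0$. Chua [7] extended analyticity to weighted paths defined by Cholesky factors. Toh [12] and Chiu and Zhang [6] used the splitting of the spectrum near the solution to design iterative solvers. None of these results is used below.

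### 1.1. Focus of the paper and contributions

We prove [11, Theorem 6.3] in full, as Theorem 4.1, from one nonsingularity statement.

In [11], $L$ and $d$ are functions of $X$, and their derivatives are undefined at a singular solution. We take $(L,d,z,\lambda)$ as the unknowns instead. Then (2) is a square polynomial system, and one application of the product rule produces the lifted Newton system. Once the lifted system is known to be nonsingular at the solution, the inverse function theorem gives a central path that is smooth through $\mu=0$. Therefore $\mu M^\mu$ is an $O(\mu)$ perturbation of an explicit Gram matrix, which yields the other two claims. This step replaces both the convergence theory for the central path and the separate estimate of the condition number.

The closest earlier idea is the Q method of [2], whose unknowns are the eigenvalues and a common *orthogonal* factor of the primal and dual matrices. Its Jacobian involves differences of eigenvalues and is singular when a positive eigenvalue is repeated. With a *triangular* factor, the differences are replaced by the pivots $d_{[j]}$ and multipliers $z_{[i]}$ themselves, so no distinctness assumption is needed.

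The other ingredients are familiar. Linearizing the $LDL^T$ factorization is a standard device; see Andersen, Dahl and Vandenberghe [3]. The orthogonality and sign argument of Lemma 3.1 is of a kind commonly used for complementarity systems; see Chan and Sun [5]. Obtaining a smooth path from a nonsingular Jacobian is classical. The contribution is to carry this out in the triangular variables, where a single computation serves all three claims.

### 1.2. Organization of the paper

§2 defines the linear systems and linearizes (2). §3 states the assumptions and constructs the central path. §4 proves the theorem, and §5 concludes. Appendix A, which the proof does not use, recovers the derivative formulae and the Newton step of [11] from the same linearization.

### 1.3. Notation

We follow [11]. The space $\mathbb S^n$ of symmetric matrices carries the trace inner product $\bullet$, and $\mathcal A^*(\lambda)=\sum_k\lambda_{[k]}A_k$. Entries are written $d_{[i]}$ and $H_{[ij]}$, the entrywise product is $\circ$, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. For $H\in\mathbb S^n$, the blocks $H_{11}\in\mathbb S^p$, $H_{21}$ and $H_{22}\in\mathbb S^{n-p}$ refer to the partition after the first $p$ rows and columns. Norms and condition numbers are Euclidean.

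## 2. The $LDL^T$ Formulation

A *point* is a tuple $v=(L,d,z,\lambda)$ with $L$ unit lower triangular, $d,z\in\mathbb R^n$ and $\lambda\in\mathbb R^m$. No signs are imposed on $d$ or $z$. Put $D=\operatorname{Diag}(d)$, $Z=\operatorname{Diag}(z)$, $X=LDL^T$, $S=L^{-T}ZL^{-1}$ and

$$
F(v)=\big(C+\mathcal A^*(\lambda)-S,\;\; \mathcal A(X)-b,\;\; d\circ z\big)\in\mathbb S^n\times\mathbb R^m\times\mathbb R^n. \tag{3}
$$

The map $F$ is polynomial because $\det L=1$. Its domain and target both have dimension $\frac12n(n+1)+m+n$.

A point is *central* for $\mu>0$ if $d,z>0$ and $F(v)=(0,0,\mu\mathbf 1)$. A positive definite matrix has exactly one $LDL^T$ factorization, so the central points form the central path of [11, (32)].

At a point $v$, let $\tilde A_k=L^TA_kL$, and let $\tilde{\mathcal A}$ be the constraint map built from these matrices. Define $Z_{K[ij]}=z_{[\max(i,j)]}$ and $D_{K[ij]}=d_{[\min(i,j)]}$. The *lifted system* [11, (38)] is the linear system whose operator on $\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ is

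$$
J(v)(H,y,W)=\big(\tilde{\mathcal A}^*(y)-W,\;\; \tilde{\mathcal A}(H),\;\; Z_K\circ H+D_K\circ W\big). \tag{4}
$$

For $d,z>0$, the *Schur complement matrix* [11, (30)] is

$$
M=\sum_{i,j=1}^n\frac{d_{[\min(i,j)]}}{z_{[\max(i,j)]}}\,a_{ij}a_{ij}^T,\qquad a_{ij}=\big(\tilde A_{1[ij]},\dots,\tilde A_{m[ij]}\big)^T\in\mathbb R^m. \tag{5}
$$

If the $A_k$ are linearly independent, then the $a_{ij}$ span $\mathbb R^m$ and $M\succ0$.

The following lemma relates $J$ to the derivative of $F$. It holds at every point, including those where $X$ is singular.

**LEMMA 2.1.** *Let $\dot v=(\dot L,\dot d,\dot z,y)$ be a direction at a point $v$, so that $N=L^{-1}\dot L$ is strictly lower triangular. Let $\dot X,\dot S$ be the derivatives of $X,S$ in this direction, and set $H=L^{-1}\dot XL^{-T}$ and $W=L^T\dot SL$. Then*

$$
H_{[ii]}=\dot d_{[i]},\quad W_{[ii]}=\dot z_{[i]},\qquad H_{[ij]}=d_{[j]}N_{[ij]},\quad W_{[ij]}=-z_{[i]}N_{[ij]}\quad(i>j). \tag{6}
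$$

*Consequently,*

$$
F'(v)\dot v=(E,g,f)\quad\Longrightarrow\quad J(v)(H,y,W)=\big(L^TEL,\;g,\;\operatorname{Diag}(f)\big). \tag{7}
$$

*Proof.* The derivative of $L$ is $LN$, and that of $L^{-1}$ is $-NL^{-1}$. The product rule gives

$$
H=\dot D+ND+DN^T,\qquad W=\dot Z-ZN-N^TZ,
$$

which is (6). By (6), the off-diagonal entries of $Z_K\circ H+D_K\circ W$ cancel, and its diagonal is $z\circ\dot d+d\circ\dot z=f$. Finally, $L^TEL=L^T(\mathcal A^*(y)-\dot S)L=\tilde{\mathcal A}^*(y)-W$ and $g=\mathcal A(\dot X)=\tilde{\mathcal A}(H)$. $\square$

## 3. Central Path

Let $v^\star=(L^\star,d^\star,z^\star,\lambda^\star)$ satisfy $F(v^\star)=0$. A star marks quantities evaluated at $v^\star$.

**Assumptions**

- **(A1)** *Strict complementarity, with the positive pivots first:* $d^\star_{[i]}>0=z^\star_{[i]}$ for $i\le p$, and $d^\star_{[i]}=0<z^\star_{[i]}$ for $i>p$.
- **(A2)** *Primal nondegeneracy:* the $m$ matrices obtained from the $\tilde A_k^\star$ by setting the $22$ block to zero are linearly independent.
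- **(A3)** *Dual nondegeneracy:* the blocks $(\tilde A_k^\star)_{11}$ span $\mathbb S^p$.

These are the assumptions of [11, §6], except that we do not require the positive entries of $d^\star$ and $z^\star$ to be sorted. Note that (A2) makes the $A_k$ linearly independent. Since row rank equals column rank, (A2) says that the vectors $a^\star_{ij}$ with $j\le p$ and $i\ge j$ span $\mathbb R^m$. Likewise, (A3) says that the vectors $a^\star_{ij}$ with $j\le i\le p$ are linearly independent.

**LEMMA 3.1.** *Under (A1)–(A3), $J(v^\star)$ is nonsingular.*

*Proof.* We omit the stars. Suppose $J(v)(H,y,W)=0$. The third equation is $z_{[i]}H_{[ij]}+d_{[j]}W_{[ij]}=0$ for $i\ge j$. By (A1), it says that

$$
W_{11}=0,\qquad H_{22}=0,\qquad W_{[ij]}=-\frac{z_{[i]}}{d_{[j]}}H_{[ij]}\quad(j\le p<i).
$$

The first two equations then give

$$
0=y^T\tilde{\mathcal A}(H)=W\bullet H=-2\sum_{j\le p<i}\frac{z_{[i]}}{d_{[j]}}H_{[ij]}^2 .
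$$

The ratios are positive, so $H_{21}=W_{21}=0$. Now $W=\tilde{\mathcal A}^*(y)$ vanishes outside its $22$ block, so (A2) gives $y=0$ and hence $W=0$. Also $H$ vanishes outside its $11$ block and $\tilde{\mathcal A}(H)=0$, so (A3) gives $H=0$. $\square$

We use the inverse function theorem in the following form. If a polynomial map between real affine spaces of equal dimension has an injective derivative at a point, then it has a real analytic local inverse there.

**LEMMA 3.2.** *Under (A1)–(A3), there are $\mu_0>0$ and an analytic curve $v^\mu$, $|\mu|<\mu_0$, with $v^0=v^\star$, such that $v^\mu$ is the unique central point for each $\mu\in(0,\mu_0)$.*

*Proof.* Suppose $F'(v^\star)\dot v=0$. By (7) and Lemma 3.1, $(H,y,W)=0$. By (6), $\dot d=\dot z=0$ and $d^\star_{[j]}N_{[ij]}=z^\star_{[i]}N_{[ij]}=0$ for $i>j$. Here $d^\star_{[j]}>0$ if $j\le p$, and $z^\star_{[i]}>0$ otherwise. Thus $N=0$, and $F'(v^\star)$ is injective.

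Using the local inverse at $v^\star$, define $v^\mu=F^{-1}(0,0,\mu\mathbf 1)$. For small $\mu>0$ and each $i$, one of $d^\mu_{[i]},z^\mu_{[i]}$ is positive by (A1) and continuity. Their product is $\mu$, so both are positive and $v^\mu$ is central.

Any central point for $\mu$ satisfies $C+\mathcal A^*(\lambda)=S=\mu X^{-1}$. Hence $X$ is a stationary point of the strictly convex function $C\bullet X-\mu\ln\det X$ on $\{X\succ0:\mathcal A(X)=b\}$, and is therefore unique. It determines $L$, $d$ and $z$, and also $\lambda$ because the $A_k$ are independent. $\square$

**REMARK 3.1.** In particular, $L^\mu\to L^\star$, and the unit upper triangular factor $(L^\mu)^{-T}$ of $S^\mu$ tends to $(L^\star)^{-T}$. Thus the limit conditions (34) of [11], left open in Remark 5.1 of that paper, hold under (A1)–(A3).

## 4. Conditioning of the Schur Complement Matrix

Let $M^\mu$ denote the matrix (5) at the central point for $\mu$.

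**THEOREM 4.1** ([11, Theorem 6.3]). *Suppose (A1)–(A3) hold, and let $r=\frac12p(p+1)$.*

1. *The lifted system is nonsingular at $v^\star$, and its condition number stays bounded along the central path as $\mu\to0$.*
2. *The limit of $\mu M^\mu$ as $\mu\to0$ exists and has rank $r$.*
3. *If $m>r>0$, there is $c>0$ such that $\operatorname{cond}(M^\mu)\ge c/\mu$ along the central path.*

*Proof.* The first claim follows from Lemma 3.1, because $J(v^\mu)\to J(v^\star)$ by Lemma 3.2.

At a central point $z_{[i]}=\mu/d_{[i]}$, so (5) becomes

$$
\mu M^\mu=G(v^\mu),\qquad\text{where}\quad G(v)=\sum_{i,j=1}^n d_{[i]}d_{[j]}\,a_{ij}a_{ij}^T .
$$

The map $G$ is polynomial, and $v^\mu=v^\star+O(\mu)$ by Lemma 3.2. Hence

$$
\mu M^\mu=G^\star+O(\mu),\qquad G^\star=\sum_{i,j\le p}d^\star_{[i]}d^\star_{[j]}\,a^\star_{ij}(a^\star_{ij})^T. \tag{8}
$$

Since $a^\star_{ij}=a^\star_{ji}$, (A3) shows that $G^\star$ is a positive combination of the outer products of $r$ linearly independent vectors. Its rank is therefore $r$, which proves the second claim.

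If $m>r>0$, then $G^\star$ is singular and nonzero. By (8), the largest eigenvalue of $\mu M^\mu$ tends to $\|G^\star\|>0$. The smallest is at most $u^T(\mu M^\mu)u=O(\mu)$, where $u$ is a unit vector in the null space of $G^\star$. So $\operatorname{cond}(M^\mu)\ge c/\mu$ on some interval $(0,\mu_1]$. Decreasing $c$ so that $c\le\mu_1$ covers all larger $\mu$, since a condition number is at least $1$. $\square$

The same formulae show that the bound is sharp. Splittings of this type are known for the standard directions; see [12].

**COROLLARY 4.2.** *Under (A1)–(A3), as $\mu\to0$, the $r$ largest eigenvalues of $M^\mu$ are $\Theta(1/\mu)$ and the other $m-r$ are $\Theta(1)$. In particular, $\operatorname{cond}(M^\mu)=\Theta(1/\mu)$ if $m>r>0$.*

*Proof.* By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. So (8) shows that the $r$ largest eigenvalues of $M^\mu$ are $\Theta(1/\mu)$ and the others are $O(1)$.

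For $j\le p$ and $i\ge j$, the weight $d^\mu_{[j]}/z^\mu_{[i]}$ in (5) is at least some $\gamma>0$ for all small $\mu$. Hence $M^\mu\succeq\gamma\sum_{j\le p,\;i\ge j}a^\mu_{ij}(a^\mu_{ij})^T$. By (A2), the right-hand side tends to a positive definite matrix. $\square$

**REMARK 4.1.** The ordering in (A1) cannot be dropped from the first claim of Theorem 4.1. If $d^\star_{[j]}=z^\star_{[i]}=0$ for some $i>j$, then the $(i,j)$ entry of the last component of (4) vanishes identically. The ordering is immaterial for the other two claims. Indeed, $G(v)_{[kl]}=\operatorname{tr}(A_kXA_lX)$, so $M^\mu$ is unchanged by a symmetric permutation of the data. It suffices for those claims that (A1)–(A3) hold after such a permutation.

## 5. Conclusions

With the triangular factor as an unknown, the central path equations of the $LDL^T$ formulation are polynomial. Under (A1)–(A3), their Jacobian is nonsingular at the solution. This fact gives the existence and smoothness of the path near $\mu=0$, the convergence of the triangular factor, and the rank and conditioning statements for the Schur complement matrix. The argument does not address solutions that are degenerate or not strictly complementary.

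## Appendix A. Derivatives of the Pivots and the Newton Step

For $X\succ0$, Gaussian elimination expresses $L$ and $d$ as smooth functions of $X$. Move $X$ in a direction $\Delta X\in\mathbb S^n$, and let $H=L^{-1}\Delta XL^{-T}$.

*First derivatives.* The relation $\dot d_{[i]}=H_{[ii]}$ in (6) says that

$$
\nabla d_{[i]}(X)=L^{-T}e_ie_i^TL^{-1}.
$$

This is the gradient formula of [11, Lemma 3.1]. It gives $S=\sum_iz_{[i]}\nabla d_{[i]}(X)$.

*Second derivatives.* Differentiate the last identity with $z$ fixed, and eliminate $N$ from (6). This gives

$$
\sum_iz_{[i]}\nabla^2d_{[i]}(X)[\Delta X]=L^{-T}WL^{-1},\qquad W_{[ii]}=0,\quad W_{[ij]}=-\frac{z_{[i]}}{d_{[j]}}H_{[ij]}\quad(i>j),
$$

which is [11, Lemma 3.4]. Taking $z=e_i$ gives

$$
\Delta X\bullet\nabla^2d_{[i]}(X)[\Delta X]=-2\sum_{j<i}\frac{H_{[ij]}^2}{d_{[j]}}\le0 .
$$

So each pivot is concave on the positive definite cone, as shown in [4] and in the proof of [11, Theorem 3.3].

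*The Newton step.* Suppose $d,z>0$ and the $A_k$ are linearly independent. If $J(v)(H,y,W)=0$, then

$$
0=W\bullet H=-\sum_{i,j}\frac{z_{[\max(i,j)]}}{d_{[\min(i,j)]}}H_{[ij]}^2 .
$$

So $H=0$, then $W=0$, and then $y=0$. Thus $J(v)$ is nonsingular, and by (6) and (7) so is $F'(v)$.

By the chain rule, the Newton step for (2) in the variables $(X,\lambda,z)$ is $(\dot X,y,\dot z)$, where $F'(v)\dot v=(0,0,\mu\mathbf 1)-F(v)$. The step therefore exists, is unique, and has $\dot X$ symmetric, as in [11, Theorem 4.1]. By (7), it is obtained by solving the lifted system. Eliminating $W$ and $H$ from that system leaves an equation for $y$ whose coefficient matrix is, up to sign, the matrix $M$ in (5).
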